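# Minimax Rates of Pianka's and MacArthur-Levins Measures for Uniform Densities on Unknown Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how accurately Pianka's and MacArthur-Levins measures can be estimated when two populations are uniform on unknown convex bodies in $\mathbb R^d$, with $d$ fixed. A sample of size $n$ is drawn from each population, and the two volumes differ by a factor of at most $\kappa$, where $2\le\kappa\le n$. The minimax mean absolute error is shown to be of order $(\kappa/n)^{(d+3)/(2d+2)}+(\kappa/n^3)^{1/(d+2)}$ for the MacArthur-Levins measure, and of order $n^{-1/2}(\kappa/n)^{1/(d+1)}+n^{-3/(d+2)}$ for Pianka's measure. For bounded $\kappa$, both rates reduce to $n^{-3/(d+2)}$. In that case the parametric rate is beaten when $d\le3$ and cannot be reached when $d\ge5$. The upper bounds are attained by explicit estimators that do not require $\kappa$ to be known.

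## 1. Introduction

Overlapping measures describe how much of a resource space two populations share. Two standard ones are due to Pianka [16] and to MacArthur and Levins [15]. The latter is asymmetric, so it distinguishes a generalist, whose niche is broad, from a specialist, whose niche is narrow.

Alodat, Alodat and Omari [1] studied kernel plug-in estimators of both measures, with bandwidth $h_n$, at the scale $(nh_n)^{-1/2}$. Their densities are univariate, smooth, and bounded away from zero on a common known support. In that setting the scale can be improved to $n^{-1/2}$ (Remark 3.1), in agreement with the theory of quadratic functionals [5, 10].

In ecology, however, the supports are often the unknown objects. Trait ranges are commonly represented by convex hulls [7] and compared through the volume of their intersection [19]. A convex body can be recovered from $n$ uniform points at the minimax rate $n^{-2/(d+1)}$ in symmetric difference [4, 12]. This gives the same error bound for the overlap of two hulls, if the bodies have comparable volumes. For $d\ge2$, the same exponent governs the estimation of log-concave densities in squared Hellinger distance [11].

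In contrast, the volume of a single convex body can be estimated at the faster minimax rate $n^{-(d+3)/(2d+2)}$, as shown by Gayraud [9] and by Baldin and Reiß [2]. Last and Molchanov [13] and Reiß and Wahl [17] treated other integral functionals of one unknown boundary. To the best of our knowledge, the optimal rate for the intersection of two unknown convex bodies has not been determined.

In this paper, we find that rate, together with its dependence on the ratio of the two volumes. For uniform densities and a bounded ratio, the exponents of $1/n$ compare as follows.

| | general $d$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Overlap of the hulls (known bound) | $2/(d+1)$ | $2/3$ | $1/2$ | $2/5$ | $1/3$ |
| Overlap, minimax (this paper) | $3/(d+2)$ | $3/4$ | $3/5$ | $1/2$ | $3/7$ |
| Volume of one body (known) | $(d+3)/(2d+2)$ | $5/6$ | $3/4$ | $7/10$ | $2/3$ |

The upper bounds are proved for uniform densities only. The lower bounds apply to every model that contains these densities. Thus, once the common known support of [1] is replaced by two unknown convex supports in dimension $d\ge5$, no amount of smoothness inside the supports gives uniform root-$n$ estimation.

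Section 2 fixes the notation, and Section 3 defines the model and the estimators. Section 4 recalls two known results. Section 5 proves the lemmas and the theorem for the MacArthur-Levins measure. Section 6 treats Pianka's measure.

## 2. Definitions and notations

A convex body is a compact convex subset of $\mathbb R^d$ with nonempty interior. We write $|\cdot|$ for volume and for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb R^d)$. Also, $\mathbb E[Z;A]:=\mathbb E[Z1_A]$. The positive constants $c$ and $C$ depend only on $d$ and may change between occurrences. Throughout, $n\ge n_0(d)$ and
$$\alpha:=\frac2{d+1}.$$

Let $f$ and $g$ be the uniform densities on convex bodies $K$ and $L$. Pianka's and MacArthur-Levins measures are
$$\rho:=\frac{\langle f,g\rangle}{\|f\|\|g\|}=\frac{|K\cap L|}{\sqrt{|K||L|}},\qquad \Delta:=\frac{\langle f,g\rangle}{\|f\|^2}=\frac{|K\cap L|}{|L|}.$$
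For $1\le\kappa\le\infty$, put $\bar\kappa:=\min(\kappa,n)$ and
$$r_n(\kappa):=\Big(\frac{\bar\kappa}n\Big)^{\frac{d+3}{2d+2}}+\Big(\frac{\bar\kappa}{n^3}\Big)^{\frac1{d+2}},\qquad r_n^*(\kappa):=\frac1{\sqrt n}\Big(\frac{\bar\kappa}n\Big)^{\frac1{d+1}}+n^{-\frac3{d+2}}.$$
Note that $(d+3)/(2d+2)=(1+\alpha)/2\le1$.

For a convex body $W$ and $x\in W$, let $u_W(x):=|W\cap(2x-W)|$ be the volume of the Macbeath region at $x$. It is continuous in $x$ and increasing in $W$.

## 3. Estimators and assumptions

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from $f$ and $g$.

**Assumption 3.1 (Populations).** The densities $f$ and $g$ are uniform on convex bodies $K$ and $L$ with $1/\kappa\le|K|/|L|\le\kappa$, where $2\le\kappa\le\infty$.

The class of these pairs is denoted by $\mathcal U(\kappa)$. No condition is placed on the position or diameter of the bodies, or on the smoothness of their boundaries.

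Let $\hat K$ and $\hat L$ be the convex hulls of the samples. Their vertex sets are $\mathcal V_X$ and $\mathcal V_Y$, of sizes $N_X$ and $N_Y$. As suggested by Efron's identity [8], we estimate the volumes by
$$\hat V_K:=\frac{|\hat K|}{\max(1-N_X/n,\,1/2)},\qquad \hat V_L:=\frac{|\hat L|}{\max(1-N_Y/n,\,1/2)}.$$

For $v\in\mathcal V_Y$, let $e_v$ be the sum of the inner unit normals of the facets of $\hat L$ at $v$. Let $\ell_v(x)$ be the positive multiple of $e_v\cdot(x-v)$ for which the cap
$$S_v:=\hat L\cap\{\ell_v\le1\}$$
has volume $|\hat L|/n$. Then $\ell_v(v)=0$ and $\ell_v\ge0$ on $\hat L$. For $0<b\le1/2$, shrink the cap to $S_v^b:=v+b(S_v-v)$ and define
$$\hat g_b:=\Big(1-\frac{N_Y}n\Big)\frac{1_{\hat L}}{|\hat L|}+\psi_b,\qquad \psi_b:=\frac1n\sum_{v\in\mathcal V_Y}\frac{1_{S_v^b}}{|S_v^b|}.$$
The density $\hat g_b$ consists of a flat part and a narrow kernel at each vertex. We estimate its integral over $K$ by
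$$\hat\Delta_b:=\min\Big\{1,\ \int_{\hat K}\hat g_b+\frac{\hat V_K}n\sum_{x\in\mathcal V_X}\hat g_b(x)\Big\}.$$

Finally, let $\hat\kappa$ be the smallest of $1,2,4,\dots$ that is at least $|\hat K|/|\hat L|$, and put
$$b(\kappa):=\tfrac12\min\big\{1,(\kappa n^{\alpha-1})^{1/(d+2)}\big\},\qquad \hat\Delta:=\hat\Delta_{b(\hat\kappa)}.$$
If $|\hat L|\le|\hat K|$, set $\hat\rho:=\min\{1,\hat\Delta(\hat V_L/\hat V_K)^{1/2}\}$. Otherwise, define $\hat\rho$ in the same way with the samples interchanged.

**Remark 3.1.** Consider the setting of [1], with a bounded kernel. The kernel estimator $f_n$ satisfies $\mathbb E\|f_n-f\|^2=O(h_n+1/(nh_n))$. For bounded $\phi$, the variable $\langle f_n-f,\phi\rangle$ has mean $O(h_n)$ and variance $O(1/n)$. Expanding the inner products shows that both plug-in estimators have error
$$O_P\big(n^{-1/2}+h_n+1/(nh_n)\big).$$
This is $o_P((nh_n)^{-1/2})$ when $nh_n\to\infty$ and $nh_n^3\to0$. Hence the limits under the normalization of [1] are degenerate, and $h_n=n^{-1/2}$ gives the parametric rate. The limit theorems stated in [1] are not used below.

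## 4. Auxiliary results

The first result is the classical bound on the wet part of a convex body.

**Theorem 4.1** (Bárány and Larman [4]; see also [3]). *For every convex body $W$ and every $t>0$,*
$$|\{x\in W:u_W(x)\le t|W|\}|\le Ct^\alpha|W|.$$

The bound is often stated with $u_W(x)$ replaced by the least volume of a cap containing $x$. The same references show that this volume is at most $(3d)^du_W(x)$ when $u_W(x)/|W|$ is small. Integrating the bound gives, for all $\lambda>0$,
$$\int_We^{-\lambda u_W(x)}dx\le C|W|^{1-\alpha}\lambda^{-\alpha}.\tag{1}$$

The second result is the method of two fuzzy hypotheses [18, Section 2.7.4].

**Theorem 4.2.** *Let $\Gamma$ be a real parameter, and let $I_0,I_1$ be intervals at distance at least $2\varepsilon$. Suppose that two priors satisfy $\pi_i(\Gamma\in I_i)\ge9/10$, and that the two marginal laws of the data are within total variation distance $1/2$. Then every estimator $T$ satisfies $\sup\mathbb P(|T-\Gamma|\ge\varepsilon)\ge1/8$.*

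Indeed, the test that selects the interval nearest to $T$ has error probabilities whose sum is at least $1/2$. Each is at most $1/10$ plus the supremum.

## 5. Lemmas and main results

### 5.1. Lemmas for the upper bound

In the first two lemmas, $Z_1,Z_2,\dots$ are independent with the uniform law $P$ on a convex body $W$, and $H_j$ is the convex hull of $Z_1,\dots,Z_j$. The first lemma adapts an argument of [4].

**Lemma 5.1.** *Let $x\in W$. With probability at least $1-2^d\exp(-cj\,u_W(x)/|W|)$, the hull $H_j$ contains a parallelepiped centered at $x$ of volume at least $c\,u_W(x)$. Moreover, for every convex body $W'\subset W$,*
$$\mathbb E|W'\setminus H_j|\le C|W'|^{1-\alpha}(|W|/j)^\alpha.\tag{2}$$

*Proof.* We may assume that $u_W(x)>0$. By John's theorem, there are affine coordinates with origin $x$ in which
$$[-2,2]^d\subset W\cap(2x-W)\subset[-2d,2d]^d.$$
Each of the $2^d$ corner cubes $\prod_i(\pm[1,2])$ has $P$-measure at least $(4d)^{-d}u_W(x)/|W|$. If each contains a sample point, then $H_j\supset[-1,1]^d$. This proves the first claim. Since $u_{W'}\le u_W$, the second follows from (1) applied to $W'$. ∎

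The next lemma is a weighted, fixed-sample version of the variance bounds in [2, 13]. A related leave-one-out argument appears in [6].

**Lemma 5.2.** *Let $\phi$ be bounded and measurable, let $\mathcal V$ be the vertex set of $H_n$, and put $q_j:=\mathbb E\int_{W\setminus H_j}\phi^2dP$. Then, with $n':=\lfloor(n-1)/2\rfloor$,*
$$\mathbb E\Big(\frac1n\sum_{v\in\mathcal V}\phi(v)-\int_{W\setminus H_n}\phi\,dP\Big)^2\le\frac Cn\,q_{n'}.$$

*Proof.* For $x\in H_j$, call an index pivotal if deleting that sample point removes $x$ from the hull. By Carathéodory's theorem, at most $d+1$ indices are pivotal. If one exists, then $x$ is outside the hull of the first $\lfloor j/2\rfloor$ points or outside the hull of the last $\lfloor j/2\rfloor$ points. Exchangeability gives
$$j\,\mathbb P(x\in H_j\setminus H_{j-1})\le2(d+1)\,\mathbb P(x\notin H_{\lfloor j/2\rfloor}).$$
Hence $q_{j-1}-q_j\le Cq_{n'}/n$ for $j=n-1$ and $j=n$.

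Let $H^{(i)}$ be the hull with $Z_i$ deleted, and put
$$R_i:=\phi(Z_i)1\{Z_i\notin H^{(i)}\}-\int_{W\setminus H^{(i)}}\phi\,dP.$$
The difference in the statement equals
$$\frac1n\sum_iR_i+\frac1n\sum_i\int_{H_n\setminus H^{(i)}}\phi\,dP.$$
By Jensen's inequality, the second average has second moment at most $q_{n-1}-q_n$. Also, $\mathbb ER_i^2\le q_{n-1}$.

Define $R_1'$ and $R_2'$ like $R_1$ and $R_2$, using the hull of $Z_3,\dots,Z_n$. Both $R_i$ and $R_i'$ have mean zero when integrated over $Z_i$. Moreover, $R_1'$ does not depend on $Z_2$, and $R_2'$ does not depend on $Z_1$. Therefore
$$\mathbb ER_1R_2=\mathbb E(R_1-R_1')(R_2-R_2')\le\mathbb E(R_1-R_1')^2\le q_{n-2}-q_{n-1}.$$
Combining these bounds completes the proof. ∎

Let $\mathcal G$ be the event that $|\hat K|\ge|K|/2$, $|\hat L|\ge|L|/2$ and $N_X,N_Y\le n/2$. The two lemmas imply
$$\mathbb P(\mathcal G^c)\le\frac Cn,\qquad \mathbb E\Big[\Big|\frac{\hat V_K}{|K|}-1\Big|+\Big|\frac{\hat V_L}{|L|}-1\Big|;\mathcal G\Big]\le Cn^{-(1+\alpha)/2}.\tag{3}$$
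To check this for $K$, scale so that $|K|=1$. Lemma 5.2 with $\phi=1$, together with (2), gives
$$\mathbb E\big(N_X/n-|K\setminus\hat K|\big)^2\le Cn^{-1-\alpha}.$$
This yields the second bound. Next, choose $t=t(d)>0$ with $|\{u_K\le t\}|\le1/8$. Lemma 5.1 gives $\mathbb E|\{u_K>t\}\setminus\hat K|\le Ce^{-cn}$, so $\mathbb P(|K\setminus\hat K|>1/4)\le Ce^{-cn}$. The first bound now follows from Chebyshev's inequality.

The following lemma controls the bias caused by spreading each vertex over a small cap.

**Lemma 5.3.** *Let $w\ge0$ be measurable on $L\times L$, with $w(y,z)\le w(y',z)$ whenever $y'$ lies on the segment $[y,z]$. For every convex body $K$ and $0<b\le1/2$,*
$$\iint w(y,z)\,\big|1_K(y)-1_K(y+b(z-y))\big|\,dy\,dz\le Cb\iint w(y,z)\,dy\,dz.$$

*Proof.* Fix $z$ and write $y=z+re$ with $|e|=1$. The function $\tilde w(r):=w(z+re,z)$, extended by zero outside $L$, is nonincreasing. The second indicator is evaluated at $z+(1-b)re$.

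The ray meets $K$ in an interval. Hence the indicators can differ only if $r_0\le r\le r_0/(1-b)$ for one of its at most two positive endpoints $r_0$. By monotonicity,
$$\int_{r_0}^{r_0/(1-b)}\tilde w(r)r^{d-1}dr\le\big((1-b)^{-d}-1\big)\int_0^{r_0}\tilde w(r)r^{d-1}dr.$$
Integrate over $e$ and $z$. ∎

**Lemma 5.4.** *Let $|L|=1$, let $0<b\le1/2$, and put $\mathcal G_Y:=\{|\hat L|\ge1/2\}$. For every convex body $K$,*
$$\mathbb E\big[\|\psi_b\|^2;\mathcal G_Y\big]\le Cb^{-d}n^{-\alpha},\tag{4}$$
$$\mathbb E\Big[\Big|\int_K\hat g_b-|K\cap L|\Big|;\mathcal G_Y\Big]\le C\big(bn^{-\alpha}+n^{-(1+\alpha)/2}\big).\tag{5}$$

*Proof.* For $y,z\in L$, let $A(y,z)$ be the event that some closed half-space contains $[y,z]$ and meets the hull of $Y_3,\dots,Y_n$ in volume at most $1/n$. Let $x$ maximize $u_L$ on $[y,z]$. Such a half-space contains at least half of any parallelepiped centered at $x$. Lemma 5.1 therefore gives
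$$\mathbb P(A(y,z))\le Cw(y,z),\qquad w(y,z):=\exp\Big(-cn\max_{[y,z]}u_L\Big).$$
Here the lemma is used when $nu_L(x)$ exceeds a large constant, and otherwise the bound is trivial.

The weight $w$ satisfies the hypothesis of Lemma 5.3. Bounding the maximum below by the value at the midpoint, and using (1), we obtain
$$\iint w\le2^d\int_Lu_L(x)e^{-cnu_L(x)}dx\le Cn^{-1-\alpha}.\tag{6}$$
Notice that if $Y_1=y$ is a vertex and $z\in S_y$, then $A(y,z)$ occurs. This event is independent of $(Y_1,Y_2)$.

Suppose that $x\in S_v^b\cap S_{v'}^b$. Then $(1-b)\ell_v(v')\le\ell_v(x)\le b$, so $v'\in S_v$. Since $|S_v^b|=b^d|\hat L|/n$, on $\mathcal G_Y$ we have
$$\|\psi_b\|^2\le\frac2{nb^d}\,\#\{(v,v')\in\mathcal V_Y^2:v'\in S_v\}.$$
The expected count is at most $\mathbb EN_Y+Cn^2\iint w$. Here $\mathbb EN_Y$ is $n$ times the expected volume missed by $n-1$ points. Thus (2) and (6) prove (4).

For (5), write
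$$\begin{aligned}\int_K\hat g_b-|K\cap L|={}&\Big(\int_K\psi_b-\frac1n\sum_{v\in\mathcal V_Y}1_K(v)\Big)+\Big(\frac1n\sum_{v\in\mathcal V_Y}1_K(v)-|(K\cap L)\setminus\hat L|\Big)\\&+\frac{|K\cap\hat L|}{|\hat L|}\Big(|L\setminus\hat L|-\frac{N_Y}n\Big).\end{aligned}$$
By Lemma 5.2 and (2), the last two terms have mean absolute value at most $Cn^{-(1+\alpha)/2}$. On $\mathcal G_Y$, the first is bounded in absolute value by
$$2\sum_{v\in\mathcal V_Y}\int_{S_v}\big|1_K(v)-1_K(v+b(z-v))\big|\,dz.$$
By exchangeability, the expectation of this sum is at most
$$Cn\iint w(y,z)\big|1_K(y)-1_K(y+b(z-y))\big|\,dy\,dz.$$
Lemma 5.3 and (6) bound this by $Cbn^{-\alpha}$. ∎

### 5.2. Lemmas for the lower bound

We shall cut many small caps from both bodies, using pairs of nearby parallel hyperplanes. The gap within each pair follows one of two laws that have matching moments but different mean positive parts. Cap constructions are standard [11, 12], as is moment matching [14]. The exponent $3/(d+2)$ arises because the common direction of each pair is also random, which hides the gap further.

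For the next two lemmas, let $d\ge2$ and write $x=(s,t)\in\mathbb R^{d-1}\times\mathbb R$. Put
$$\Omega:=\{|s|^2\le t\le1\},\qquad \omega:=|\Omega|.$$
Let $\Theta\subset\mathbb R\times\mathbb R^{d-1}$ be the ball of radius $1/8$ centered at $(1/2,0)$. For $\theta=(\theta_0,\theta')\in\Theta$ and $|\sigma|\le1/4$, define
$$h_\theta(x):=t-\theta_0-\theta'\cdot s,\qquad B(\theta,\sigma):=\{x:t\ge|s|^2,\ h_\theta(x)<\sigma\}.$$
If $t\ge\max(1,|s|^2)$, then $h_\theta(x)\ge t-5/8-\sqrt t/8\ge1/4$. Hence $B(\theta,\sigma)\subset\Omega$. Completing the square gives
$$|B(\theta,\sigma)|=\omega\big(\theta_0+\sigma+|\theta'|^2/4\big)^{(d+1)/2}.\tag{7}$$

Let $\nu$ be the signed measure with mass $2^{-d}(-1)^{d+1-j}\binom{d+1}j$ at $(j-d)/d$, for $j=0,\dots,d+1$. Its positive and negative parts, $\nu_1$ and $\nu_0$, are probability measures on $[-1,1]$. As $\nu$ is a finite difference of order $d+1$ with only one atom in $(0,\infty)$,
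$$\int\xi^k\,d\nu=0\quad(0\le k\le d),\qquad \int\xi_+\,d\nu=\frac{2^{-d}}d.\tag{8}$$
Put $D(r):=\nu((r,\infty))$. This bounded function is supported in $[-1,1]$, and its moments of orders $0,\dots,d-1$ vanish. Its Fourier transform therefore satisfies $|\mathcal FD(\tau)|\le C\min(1,|\tau|^d)$.

The next lemma is an instance of the classical smoothing property of the Radon transform.

**Lemma 5.5.** *For every convex set $J\subset\Theta$ and every $b>0$,*
$$\int_\Omega\Big(\int_JD\big(h_\theta(x)/b\big)\,d\theta\Big)^2dx\le Cb^{d+2}.$$

*Proof.* By convexity, $\|1_J(\cdot+a)-1_J\|^2\le C|a|$. Apply Plancherel's identity and average over $a\sim N(0,\lambda^{-2}I)$. This gives
$$\int_{|\zeta|\ge\lambda}|\mathcal F1_J(\zeta)|^2d\zeta\le C/\lambda,\qquad\lambda>0.$$

Now enlarge $\Omega$ to $\{|s|\le1\}\times\mathbb R$. The Fourier transform in $t$ of the inner integral is $b\,\mathcal FD(b\tau)\,\mathcal F1_J(\tau,\tau s)$. Substitute $\zeta=(\tau,\tau s)$, for which $d\zeta=|\tau|^{d-1}d\tau\,ds$ and $|\tau|\le|\zeta|\le\sqrt2|\tau|$. The integral in the statement is then at most
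$$Cb^2\int\min\{1,(b|\zeta|)^{2d}\}\,|\zeta|^{1-d}\,|\mathcal F1_J(\zeta)|^2d\zeta\le Cb^2\sum_{j\in\mathbb Z}\min\{1,(2^jb)^{2d}\}\,2^{-jd}.$$
The last expression is at most $Cb^{d+2}$. ∎

Let $P_*$ be the law of two independent Poisson processes on $\Omega$, with intensities $2/\kappa$ and $1$. Draw $\theta$ uniformly from $\Theta$ and, independently, $\xi$ from $\nu_i$. Delete the points of the first process in $B(\theta,b\xi)$ and those of the second in $B(\theta,0)$. Let $Q_i$ be the resulting law, and put $P_i:=(P_*+Q_i)/2$.

**Lemma 5.6.** *If $2\le\kappa<\infty$ and $0<b\le1/4$, then $\chi^2(P_1,P_0)\le Cb^{d+2}/\kappa$.*

*Proof.* Since $P_0\ge P_*/2$, it suffices to bound
$$\Xi:=\int\Big(\frac{dQ_1}{dP_*}-\frac{dQ_0}{dP_*}\Big)^2dP_*.$$
For a Poisson process with intensity measure $\mu$, deleting the points in a set $B$ has likelihood ratio $e^{\mu(B)}1\{\text{no point in }B\}$. The product of the ratios for $B$ and $B'$ has expectation $e^{\mu(B\cap B')}$. Expanding this exponential gives
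$$\Xi=\sum_{k\ge1}\sum_{l\ge0}\frac{(2/\kappa)^k}{k!\,l!}\int_{\Omega^{k+l}}G_{kl}^2,$$
where
$$G_{kl}(x_1,\dots,x_k,x_1',\dots,x_l'):=\frac1{|\Theta|}\int_\Theta D\Big(\frac{\max_ih_\theta(x_i)}b\Big)\prod_{j=1}^l1\{h_\theta(x_j')<0\}\,d\theta.$$
The terms with $k=0$ vanish because $\nu$ has total mass zero.

Split $G_{kl}$ into $k$ terms according to the index attaining the maximum. For distinct $x_i$, ties occur only on a null set of $\theta$. In the first term, substitute $x_i=x_1+a_i$ for $i\ge2$, where $a_i\in\Omega-\Omega$. The conditions
$$h_\theta(x_1+a_i)<h_\theta(x_1)\quad(i\ge2),\qquad h_\theta(x_j')<0\quad(j\le l)$$
define a convex subset of $\Theta$ that does not depend on $x_1$. Hence Lemma 5.5 applies to the integration over $x_1$, with the other variables fixed.

By symmetry, $\int G_{kl}^2\le k^2C^{k+l}b^{d+2}$. Since $(2/\kappa)^k\le2/\kappa$, summing the series completes the proof. ∎

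**Lemma 5.7.** *Let $d\ge1$ and $2\le\kappa\le n$, and let $\Gamma$ be either $\Delta$ or $\sqrt{\kappa/2}\,\rho$. Every estimator $T$ satisfies*
$$\sup_{\mathcal U(\kappa)}\mathbb P\big(|T-\Gamma|\ge c\,r_n(\kappa)\big)\ge1/8.$$

*Proof.* Assume first that $d\ge2$.

*Step 1: the bodies.* Let $\Omega':=\{|s|^2\le t\le(\kappa/2)^\alpha\}$. It contains $\Omega$ and has volume $\kappa\omega/2$. For small $\delta>0$, take a maximal $3\delta$-separated set $s_1,\dots,s_M$ in $\{|s|\le1/2\}$, so that $M\asymp\delta^{1-d}$. The affine maps
$$\Phi_j(s,t):=\big(s_j+\delta s,\ |s_j|^2+2\delta s_j\cdot s+\delta^2t\big)$$
preserve $\{t\ge|s|^2\}$ and have determinant $\delta^{d+1}$. The caps $\Phi_j\Omega$ are disjoint subsets of $\Omega$. Their total volume is of order $\delta^2$, and we take $\delta$ small enough that it is at most $\omega/2$.

We obtain $K$ from $\Omega'$, and $L$ from $\Omega$, by removing whole caps (keeping their bases) or sets $\Phi_jB(\theta,\sigma)$. Each removal is an intersection with a closed half-space, so $K$ and $L$ are convex bodies. Also, $\kappa/4\le|K|/|L|\le\kappa$, so the pair belongs to $\mathcal U(\kappa)$.

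Put $A_1:=|\Omega\setminus L|$, $A_2:=|\Omega'\setminus K|$ and $A_3:=|\Omega\setminus(K\cap L)|$. These lie in $[0,\omega/2]$, and
$$\Delta=\frac{\omega-A_3}{\omega-A_1},\qquad \sqrt{\kappa/2}\,\rho=\frac{\omega-A_3}{\sqrt{(\omega-A_1)(\omega-2A_2/\kappa)}}.\tag{9}$$

*Step 2: Poissonization.* Consider independent Poisson processes with intensity $8n/(\kappa\omega)$ on $K$ and $4n/\omega$ on $L$. Each has mean size at least $2n$. Except with probability at most $4/n$, both have at least $n$ points. Selecting $n$ points at random from each then produces the original samples.

It is therefore enough, for Theorem 4.2, that the two Poisson mixtures have $\chi^2$-divergence at most $1/4$. Our priors treat the caps independently, so $1+\chi^2$ factorizes over the caps. Below, $\eta>0$ is a small constant depending only on $d$.

*Step 3: the first term of $r_n$.* Choose $\delta$ by $8n\delta^{d+1}/\kappa=\eta$. Since $\kappa\le n$, taking $\eta$ small makes $\delta$ small and $M\ge400$. Let $L=\Omega$. Under $\pi_i$, remove each cap from $\Omega'$ independently with probability $p_i$, where $p_0=1/2$ and $p_1=1/2+10/\sqrt M$.

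Within a cap, the indicator that it contains a point of the $K$-process is sufficient. Its mean is $(1-p_i)(1-e^{-\eta})$. Each cap thus has divergence at most $4\eta(p_1-p_0)^2$, and the total divergence is at most $e^{400\eta}-1\le1/4$.

With probability at least $15/16$, the number of removed caps is within $2\sqrt M$ of $Mp_i$. Here $A_1=0$ and $A_2=A_3$, and both expressions in (9) have derivative at most $-1/(2\omega)$ in this common value. Theorem 4.2 therefore applies with
$$\varepsilon\asymp\sqrt M\,\delta^{d+1}\asymp\delta^{(d+3)/2}\asymp(\kappa/n)^{(d+3)/(2d+2)}.$$

*Step 4: the second term of $r_n$.* Now choose $\delta^{d+1}=\omega/(4n)$, so that $M\asymp n^{1-\alpha}$. If $\kappa>M$, then $(\kappa/n^3)^{1/(d+2)}\le C\kappa/n$, and Step 3 suffices. Otherwise, put
$$b:=\eta(\kappa/M)^{1/(d+2)}\le\eta.$$

Under $\pi_i$, each cap is left intact in both bodies with probability $1/2$. In the other case, draw $\theta$ uniformly from $\Theta$ and $\xi$ from $\nu_i$. Then remove $\Phi_jB(\theta,b\xi)$ from $\Omega'$ and $\Phi_jB(\theta,0)$ from $\Omega$. After applying $\Phi_j^{-1}$, the observations in each cap have law $P_i$. By Lemma 5.6, the total divergence is at most $\exp(C\eta^{d+2})-1\le1/4$.

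A cut cap contributes $\delta^{d+1}|B(\theta,\sigma)|$ to $A_1$, $A_2$ and $A_3$, with $\sigma=0$, $b\xi$ and $b\xi_+$, respectively. As a function of $\sigma$, the volume (7) has first derivative at least $c$ and bounded second derivative. By (8), the differences between the means under $\pi_1$ and $\pi_0$ are therefore
$$0\ \text{ for }A_1,\qquad O(\delta^2b^2)\ \text{ for }A_2,\qquad\text{at least }\ c\delta^2b-C\delta^2b^2\ \text{ for }A_3.$$
All three standard deviations are at most $C\delta^2M^{-1/2}$. This is $o(\delta^2b)$ uniformly in $\kappa$, since $b\ge\eta M^{-1/(d+2)}$.

On $[0,\omega/2]^3$, both functions in (9) have bounded partial derivatives, and their derivatives in $A_3$ are at most $-1/\omega$. Take $\eta$ small and then $n$ large. By Chebyshev's inequality, Theorem 4.2 applies with
$$\varepsilon\asymp\delta^2b\asymp n^{-\alpha}(\kappa n^{\alpha-1})^{1/(d+2)}=(\kappa/n^3)^{1/(d+2)}.$$
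The larger of the bounds in Steps 3 and 4 proves the lemma for $d\ge2$.

For $d=1$, we have $r_n(\kappa)\le2\kappa/n$. Take $L=[0,1]$, and compare $K=[0,\kappa/2]$ with $K=[\kappa/(4n),\kappa/2]$. The laws of the samples are within total variation distance $1/2$. Formula (9) holds with $\omega=1$, and the two values of $\Gamma$ differ by at least $\kappa/(8n)$. Theorem 4.2 again applies. ∎

### 5.3. The MacArthur-Levins measure

**Theorem 5.1.** *Let $d\ge1$. There are $c,C,n_0>0$, depending only on $d$, such that for all $n\ge n_0$ and $2\le\kappa\le\infty$,*
$$\sup_{\mathcal U(\kappa)}\mathbb E|\hat\Delta-\Delta|\le C\,r_n(\kappa),\qquad \inf_T\sup_{\mathcal U(\kappa)}\mathbb P\big(|T-\Delta|\ge c\,r_n(\kappa)\big)\ge\frac18,$$
*where the infimum is over all estimators. In particular, the minimax mean absolute error is of order $r_n(\kappa)$.*

*Proof.* The lower bound is Lemma 5.7 applied with $\bar\kappa$.

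For the upper bound, put $\kappa_0:=\max(1,|K|/|L|)$. Since $r_n$ is nondecreasing, it suffices to prove
$$\mathbb E|\hat\Delta-\Delta|\le C\,r_n(\kappa_0).\tag{10}$$
This is trivial if $\kappa_0>n$, so assume that $\kappa_0\le n$. The estimator is invariant under dilations, so we may take $|L|=1$ and $|K|\le\kappa_0$.

Fix a nonrandom $b\in(0,1/2]$, and let
$$\tilde\Delta_b:=\int_{\hat K}\hat g_b+\frac{|K|}n\sum_{x\in\mathcal V_X}\hat g_b(x).$$
Conditionally on the $Y$-sample, apply Lemma 5.2 with $W=K$ and $\phi=|K|\hat g_b$. On $\mathcal G_Y$ we have $\hat g_b^2\le8\cdot1_L+2\psi_b^2$. Bound the first part by (2) with $W'=K\cap L$, noting that it vanishes if $|K\cap L|=0$. Bound the second part by (4). This gives
$$\mathbb E\Big[\Big(\tilde\Delta_b-\int_K\hat g_b\Big)^2;\mathcal G_Y\Big]\le C\,\frac{\kappa_0}n\Big(\Big(\frac{\kappa_0}n\Big)^\alpha+b^{-d}n^{-\alpha}\Big).\tag{11}$$

Before truncation at $1$, the estimator $\hat\Delta_b$ equals $\tilde\Delta_b$ times a factor lying between $1$ and $\hat V_K/|K|$. As $\hat V_K/|K|\le2$ and $\Delta\le1$,
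$$|\hat\Delta_b-\Delta|\le2|\tilde\Delta_b-\Delta|+\big|\hat V_K/|K|-1\big|.$$
Combining (3), (5) and (11), we obtain
$$\mathbb E\big[|\hat\Delta_b-\Delta|;\mathcal G\big]\le C\Big(\Big(\frac{\kappa_0}n\Big)^{(1+\alpha)/2}+\big(\kappa_0n^{-1-\alpha}b^{-d}\big)^{1/2}+bn^{-\alpha}\Big).\tag{12}$$

Suppose that $b\asymp b(\kappa_0)$. If $\kappa_0\le n^{1-\alpha}$, the last two terms are both of order $(\kappa_0/n^3)^{1/(d+2)}$. If $\kappa_0>n^{1-\alpha}$, both are at most $C\kappa_0/n$. In either case, the right-hand side of (12) is at most $Cr_n(\kappa_0)$.

On $\mathcal G$, the variable $\hat\kappa$ is one of at most four powers of two in $[\kappa_0/2,4\kappa_0]$. Summing (12) over the corresponding values of $b$, and adding $\mathbb P(\mathcal G^c)\le C/n$, proves (10). ∎

**Corollary 5.1.** *For $\kappa_n\ge2$, a uniformly consistent estimator of $\Delta$ over $\mathcal U(\kappa_n)$ exists if and only if $\kappa_n=o(n)$.*

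The two terms of $r_n(\kappa)$ are equal at $\kappa=n^{d(d-1)/(d^2+3d+4)}$, which is $n^{1/7}$ in the plane. Above this value, knowing the specialist's niche $L$ exactly would not improve the rate, because $L$ is fixed in Step 3 of Lemma 5.7.

## 6. Results for Pianka's measure

The same lemmas determine the rate for $\rho$. Unlike $\Delta$, this measure can be estimated uniformly consistently without any bound on the ratio of the volumes.

**Theorem 6.1.** *Let $d\ge1$. There are $c,C,n_0>0$, depending only on $d$, such that for all $n\ge n_0$ and $2\le\kappa\le\infty$,*
$$\sup_{\mathcal U(\kappa)}\mathbb E|\hat\rho-\rho|\le C\,r_n^*(\kappa),\qquad \inf_T\sup_{\mathcal U(\kappa)}\mathbb P\big(|T-\rho|\ge c\,r_n^*(\kappa)\big)\ge\frac18.$$

*Proof.* Lemma 5.7, applied with $\bar\kappa$ and with $2$, gives lower bounds of orders $\bar\kappa^{-1/2}r_n(\bar\kappa)$ and $r_n(2)$. These dominate the first and second terms of $r_n^*(\kappa)$, respectively.

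For the upper bound, consider the event $\mathcal G\cap\{|\hat L|\le|\hat K|\}$. It is empty unless $|K|\ge|L|/2$, in which case $|L|/|K|\le2/\kappa_0$ with $\kappa_0$ as in (10). On this event, both $\hat V_K/|K|$ and $\hat V_L/|L|$ lie in $[1/2,2]$. Since $\rho=\Delta\sqrt{|L|/|K|}$, we get
$$|\hat\rho-\rho|\le\frac C{\sqrt{\kappa_0}}\Big(|\hat\Delta-\Delta|+\Big|\frac{\hat V_K}{|K|}-1\Big|+\Big|\frac{\hat V_L}{|L|}-1\Big|\Big).$$
By (3) and (10), the contribution of this event to the risk is at most $C\kappa_0^{-1/2}r_n(\kappa_0)\le Cr_n^*(\kappa)$. The event $\mathcal G\cap\{|\hat L|>|\hat K|\}$ is treated by symmetry, and $\mathcal G^c$ contributes at most $C/n$. ∎

**Corollary 6.1.** *For fixed finite $\kappa\ge2$, both $\rho$ and $\Delta$ have minimax rate $n^{-3/(d+2)}$ over $\mathcal U(\kappa)$. Over all pairs of uniform densities on convex bodies, the minimax rate for $\rho$ is $n^{-\min\{1/2,\,3/(d+2)\}}$. In each of these cases, an error of order at most $n^{-1/2}$ is uniformly attainable if and only if $d\le4$.*
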